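# Filtering Periodic Diffusions With a Fixed-Step Simulator: Without Aliasing, the Critical Dimension Is Four

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $Z=(X,Y)$ be a diffusion in $\mathbb R^d\times\mathbb R^q$, with $d,q\ge1$, solving

$$dX_t=a(X_t)dt+b(X_t)dW_t,\qquad dY_t=a'(X_t,Y_t)dt+b'(X_t,Y_t)dW'_t, \tag{1.1}$$

where $W$ and $W'$ are independent Wiener processes. The signal $X$ is hidden, and $Y$ is recorded without error at the multiples of a fixed step $\tau>0$. The recorded values $y_0,\dots,y_n$, with $n\geq1$, are fixed throughout, and the law $\nu$ of $X_0$ given $Y_0=y_0$ is known. The quantity to be computed is the filter

$$\widehat\eta_nf=\mathbb E\big(f(X_{n\tau})\mid Y_0=y_0,\dots,Y_{n\tau}=y_n\big).$$

Del Moral and Jacod (2001, Theorem 4.3) approximate it by a particle system in which simulated observations are compared with the true ones through a kernel. With $N$ particles their error is of order $N^{-2/(4+q)}$. Their procedure uses the dynamics only through a **simulator** which, given a point $z$, returns an independent draw from the law of $Z_\tau$ given $Z_0=z$.

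We ask whether this deterioration with $q$ is forced on every procedure that has the same simulator and nothing else. Such a procedure cannot see the coefficients, the path between $0$ and $\tau$, or the simulator's random numbers. The filter involves the value of a density at a point of $\mathbb R^q$, so the theory of density estimation suggests that the deterioration is unavoidable. For periodic elliptic models without aliasing, we show that this is correct up to $q=4$ and no further.

Put $D=d+q$. A *model* is the pair $\theta=(B,A)$, where $B=(a,a')$ and $A=\mathrm{diag}(bb^*,b'b'^*)$. For a non-integer $s>1$ and $K\ge2$, let $\mathcal C=\mathcal C(s,K)$ be the set of models such that all entries of $B$ and $A$ are $\mathbb Z^D$-periodic with Hölder norm $\|\cdot\|_{C^s}\le K$, and all eigenvalues of $A$ lie in $[1/K,K]$. With the uniform topology, $\mathcal C$ is compact.

A *procedure* chooses its starting points sequentially, possibly at random and in the light of earlier answers, and then stops and outputs a number. We distinguish two kinds.

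- **Case O** (observed starting values): every call starts at a point $(x,y_k)$ with $0\le k<n$ and $x$ arbitrary. The particle system of Del Moral and Jacod is of this kind.

- **Case F** (free starting values): a call may start anywhere in $\mathbb R^D$.

For a known closed set $\mathcal D\subset\mathcal C$, define

$$\mathcal R_N(\mathcal D)=\sup_{\|f\|_\infty\le1}\ \inf\ \sup_{\theta\in\mathcal D}\ \mathbb E\,\big|\text{output}-\widehat\eta_nf\big|. \tag{1.2}$$

The infimum is over procedures whose expected number of calls is at most $N$ under every $\theta\in\mathcal D$. A superscript O or F indicates the case.

If $q\le4$, we prove that $\mathcal R_N^{\rm O}(\mathcal C)$ and $\mathcal R_N^{\rm F}(\mathcal C)$ are both of order $N^{-s/(2s+q)}$. In Case O this remains the order for every $q$, provided $y_n$ differs modulo $\mathbb Z^q$ from the earlier observations. Our main result is that, for $q\ge5$ and any fixed $\tau\le\tau_0(s,K,d,q)$,

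$$c\,N^{-\frac{s}{2s+4}}\ \le\ \mathcal R^{\rm F}_N(\mathcal C)\ \le\ C\,N^{-\frac{s}{2s+4}}(\log N)^{5/2}. \tag{1.3}$$

The step $\tau$ does not tend to $0$ with $N$. The restriction on it serves only to exclude aliasing among the leading eigenvalues of the generator. The upper bound also holds on a neighbourhood of any given model, for every $\tau$ outside a locally finite set.

The number four arises as follows. Modify $b'b'^*$ by a bump of height $\delta$ and width $\alpha$ around $y_n$, which can move the filter by an amount of order $\delta$. A simulated run may notice the bump by *ending* in it. This has probability of order $\alpha^q$ and gives information $\delta^2\alpha^q$. A run may also *start* in the bump. When $q\geq3$ it then spends a time of order $\alpha^2$ there, so its clock is shifted by $\delta\alpha^2$, which gives information $\delta^2\alpha^4$. The second effect is the larger one exactly when $q>4$.

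Section 2 collects the analytic facts we need and reduces filtering to a one-step problem. Section 3 gives the upper bound in Case O. Section 4 constructs the procedure attaining (1.3). Section 5 proves the lower bounds and states the resulting minimax rates.

The kernel method goes back to (Del Moral, Jacod and Protter 2001) and is now known as ABC filtering (Jasra et al. 2012). Section 3 is a routine variant of it. When the coefficients can be evaluated, dimension-free exponents for densities and bridges are known: see (Milstein, Schoenmakers and Spokoiny 2004), (Bally and Kohatsu-Higa 2015) and (Blanchet, Jin and Liu 2026). The intermediate selections of (Del Moral and Murray 2015) require stopping the process between observations. Neither kind of access is available here.

Section 4 builds on several existing ideas. Coefficients are read from eigenfunctions of the transition operator in (Hansen, Scheinkman and Touzi 1998), (Gobet, Hoffmann and Reiß 2004), (Crommelin and Vanden-Eijnden 2011) and (Nickl 2024), and from the derivatives of several solutions in (Bal and Uhlmann 2013). Our Lemma 4.2 is a second-order, non-reversible version of Lemma 3.8 of (Alberti et al. 2024), whose rates, obtained from a single trajectory, deteriorate with the dimension. Expanding to a high finite order around a crude estimator is in the spirit of (Robins et al. 2008). We also use the randomized parametrix of Bally and Kohatsu-Higa and the randomized multilevel estimator of (Rhee and Glynn 2015). To our knowledge, the dimension-free exponent for a fixed-step simulator and the threshold $q=4$ are new.

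Only simulator calls are counted, and our constants depend on $n$ and on the dimensions. We do not treat non-periodic coefficients, and we do not know whether the logarithm in (1.3) is needed.

## 2 Simulation and filtering: general facts

**1)** Constants $c,C$ may depend on $s,K,d,q,\tau,n,\nu$, the observations and $\mathcal D$. They never depend on $\theta$, on $N$, or on the small parameters $\varepsilon,\alpha$. We write $\mathcal L=B\cdot\nabla+\frac12A:\nabla^2$ for the generator, $P_t$ for the semigroup and $p_t(z,z')$ for its density. The centered Gaussian density on $\mathbb R^D$ with covariance $tI$ is $g_t$, and $\bar g_t=g_{2Kt}$.

The values $\theta(z)$ lie in the compact convex set $\Theta$ of pairs $(B,A)$ with $\max_i|B_i|\le K$ and $A$ symmetric with eigenvalues in $[1/K,K]$. For $v=(B,A)$ and $v'=(B',A')$ in $\Theta$, let $\bar p_t(\cdot\,;v')$ be the centered Gaussian density with covariance $tA'$, and put

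$$H_t(u;v,v')=B\cdot\nabla\bar p_t(u;v')+\tfrac12(A-A'):\nabla^2\bar p_t(u;v').$$

The parametrix expansion (Friedman 1964, Chapter 1) reads

$$p_\tau(z,z')=\sum_{m\ge0}\int \bar p_{t_0}(u_0-u_1;\theta(u_1))\prod_{i=1}^mH_{t_i}\big(u_i-u_{i+1};\theta(u_i),\theta(u_{i+1})\big)\,du_i\,dt_i. \tag{2.1}$$

Here $u_0=z$, $u_{m+1}=z'$, $t_0=\tau-t_1-\dots-t_m$, and the integral is restricted to $t_0,\dots,t_m>0$. Since $A$ is Lipschitz, for $t\le\tau$ we have

$$\bar p_t(u;v)\le C_1\bar g_t(u),\qquad |H_t(u-u';\theta(u),\theta(u'))|\le C_1t^{-1/2}\bar g_t(u-u'). \tag{2.2}$$

If $v,v'$ are replaced by elements $\tilde v,\tilde v'$ of $\Theta$ within distance $\rho$ of them, the mean value theorem gives

$$|\bar p_t(u;v)-\bar p_t(u;\tilde v)|\le C_1\rho\,\bar g_t(u),\qquad |H_t(u;v,v')-H_t(u;\tilde v,\tilde v')|\le C_1\rho\,t^{-1}\bar g_t(u). \tag{2.3}$$

We also use the following classical facts. They hold uniformly over $\mathcal C$, for fixed $0<t_*\leq T$.

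**(P1)** The density $p_t(z,z')$ is positive and jointly continuous in $(\theta,t,z,z')$. If the eigenvalues of $A$ are at most $K_1$, and $K_2>K_1$, then $p_t(z,z')\le Cg_{K_2t}(z'-z)$ for $t\le T$, where $C$ depends also on $K_1,K_2$. In particular $\theta\mapsto P_t$ is continuous for the operator norm on bounded functions.

**(P2)** For $t\in[t_*,T]$ and bounded measurable $f$, we have $\|P_tf\|_{C^{s+2}}\le C\|f\|_\infty$. If $f$ is smooth and periodic, then $P_tf\to f$ in $C^2$ as $t\to0$.

**(P3)** For $t\in[t_*,T]$ and $K_2$ as in (P1), the $C^s$ norm of $p_t(z,\cdot)$ on the unit ball around $z'$ is at most $Cg_{K_2t}(z'-z)$.

Property (P1) comes from the parametrix and the maximum principle. Property (P2) is the Schauder theory of the backward equation (Krylov 1996, Chapter 8). Property (P3) follows from (P1), with a slightly smaller $K_2$, and the interior Schauder estimates (Lieberman 1996, Chapter IV) for the forward equation

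$$\partial_tp=\tfrac12\operatorname{div}\big(A\nabla p+(\operatorname{div}A-2B)p\big).$$

**2)** By Bayes' formula, $\widehat\eta_nf=\widehat\gamma_nf/\widehat\gamma_n1$, where

$$\widehat\gamma_n=\nu\widehat L_1\cdots\widehat L_n,\qquad \widehat L_kf(x)=\int p_\tau\big((x,y_{k-1}),(x',y_k)\big)f(x')\,dx'. \tag{2.4}$$

By (P1), periodicity and compactness, $c\le\widehat L_k1\le C$.

An *$\varepsilon$-step* at time $k$ is a randomized rule which, from any $x$, produces a point $\xi\in\mathbb R^d$ and a real weight $w$ such that, for every bounded measurable $f$,

$$|\mathbb E(wf(\xi))-\widehat L_kf(x)|\le C\varepsilon\|f\|_\infty,\qquad \mathbb E(w^2)\le C. \tag{2.5}$$

**Lemma 2.1** *Suppose that $\varepsilon$-steps with at most $c(\varepsilon)$ expected calls are available at times $1,\dots,n$. Then for $\|f\|_\infty\le1$ one can estimate $\widehat\eta_nf$ with mean absolute error at most $C\varepsilon$, using at most $C\varepsilon^{-2}c(\varepsilon)$ expected calls.*

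**Proof:** Draw $\xi_0$ from $\nu$ and apply the steps in succession, obtaining $(\xi_k,w_k)$ for $1\leq k\le n$. Let $\gamma^\varepsilon f$ be the average of $w_1\cdots w_nf(\xi_n)$ over $\lceil\varepsilon^{-2}\rceil$ independent runs. By successive conditioning and (2.5), its bias is at most $C\varepsilon$ and its variance is at most $C\varepsilon^2$.

Output $\gamma^\varepsilon f/\gamma^\varepsilon1$ clipped to $[-1,1]$, or $0$ if the denominator vanishes. Since $\widehat\gamma_n1\ge c$, the error is at most

$$C\big(|\gamma^\varepsilon f-\widehat\gamma_nf|+|\gamma^\varepsilon1-\widehat\gamma_n1|\big),$$

as one sees by distinguishing whether or not $\gamma^\varepsilon1\ge\widehat\gamma_n1/2$. ∎

## 3 A kernel procedure in Case O

Let $\kappa$ be a bounded function on $\mathbb R^q$, supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Put $\alpha=\varepsilon^{1/s}$ and $M=\lceil\alpha^{-q}\rceil$.

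Call the simulator $M$ times from $(x,y_{k-1})$. For the answers $(X^i,Y^i)$, set $\kappa_i=\alpha^{-q}\kappa((Y^i-y_k)/\alpha)$. Select an index $I$ with probabilities proportional to $|\kappa_i|$, and return

$$\xi=X^I,\qquad w=\operatorname{sign}(\kappa_I)\,\frac1M\sum_i|\kappa_i|.$$

If all $\kappa_i$ vanish, return $(x,0)$.

**Theorem 3.1** *For all $q$ and $\tau$, we have $\mathcal R_N^{\rm F}(\mathcal C)\le\mathcal R_N^{\rm O}(\mathcal C)\le CN^{-s/(2s+q)}$.*

**Proof:** We have $\mathbb E(wf(\xi))=\mathbb E(\kappa_1f(X^1))$. By (P3) and Taylor's formula, this is within $C\alpha^s\|f\|_\infty$ of $\widehat L_kf(x)$. The density of $Y^1$ is bounded, so

$$\mathbb E(w^2)\le(\mathbb E|\kappa_1|)^2+M^{-1}\mathbb E(\kappa_1^2)\le C.$$

We therefore have an $\varepsilon$-step with at most $C\varepsilon^{-q/s}$ calls, and Lemma 2.1 applies. ∎

## 4 A spectral procedure in Case F

We now construct an $\varepsilon$-step with about $\varepsilon^{-4/s}$ calls, whatever $d$ and $q$ are. It estimates the coefficients at a few random points, by starting the simulator near those points, and inserts the estimates in (2.1).

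### 4.1 Reading the coefficients from the transition operator

**1)** In Subsections 4.1 and 4.2 functions are complex valued and defined on the torus $\mathbb T^D=\mathbb R^D/\mathbb Z^D$. Operator norms refer to bounded Borel functions with the supremum norm. On this space $P_t$ is compact, by (P2).

Regard $\mathcal L$ also as an operator on $L^2(\mathbb T^D)$ with domain $H^2$. A *root function* for the eigenvalue $\lambda$ is a solution of $(\mathcal L-\lambda)^mu=0$ for some $m\geq1$. Let $E_\Lambda(\theta)$ be the span of the root functions with $\operatorname{Re}\lambda>-\Lambda$.

The operator $P_t$ maps $L^2$ continuously into $C^{s+2}$, by (P1) and (P2), and it is invertible on each root space. Root functions therefore belong to $C^{s+2}$. The spectral subspace of $P_t$ for its eigenvalues of modulus greater than $e^{-t\Lambda}$ is finite-dimensional and invariant under the semigroup, so it coincides with $E_\Lambda(\theta)$.

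For a finite family $\Phi=(\Phi_j)$ of $C^2$ functions, consider the real-linear map

$$J_\Phi(z):\ (B,A)\longmapsto\big(B\cdot\nabla\Phi_j(z)+\tfrac12A:\nabla^2\Phi_j(z)\big)_j,$$

defined on all vectors $B$ and symmetric matrices $A$. We call $\Phi$ *determining* if $J_\Phi(z)$ is injective for every $z$.

**Lemma 4.1** *Let $\theta^0\in\mathcal C$, with semigroup $P^0$, and let $t,r>0$. Suppose that a basis $(e_j)$ of the spectral subspace of $P^0_t$ for the eigenvalues of modulus greater than $r$ is determining. Surround these eigenvalues by disjoint closed discs contained in $\{|\zeta|>r\}$, and let $\Gamma$ be the boundary of their union. Then there are $\delta,c,C>0$ with the following properties.*

*a) If an operator $Q$ satisfies $\|Q-P_t^0\|\le\delta$, then $\|(\zeta-Q)^{-1}\|\le C$ on $\Gamma$.*

*b) If $\theta\in\mathcal C$ and $\|P_t-P^0_t\|\le\delta$, then the functions*

$$\Phi_j=\frac1{2\pi i}\oint_\Gamma(\zeta-P_t)^{-1}e_j\,d\zeta \tag{4.1}$$

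*satisfy $\|\Phi_j\|_{C^{s+2}}\le C$, and $|J_\Phi(z)v|\ge c|v|$ for all $z$ and $v$.*

**Proof:** Part a) follows from the Neumann series. Since (4.1) gives $e_j$ when $\theta=\theta^0$, the resolvent identity yields $\|\Phi_j-e_j\|_\infty\le C\delta$. The discs do not contain $0$, so

$$\Phi_j=P_t\Big(\frac1{2\pi i}\oint_\Gamma\zeta^{-1}(\zeta-P_t)^{-1}e_j\,d\zeta\Big),$$

and (P2) bounds $\|\Phi_j\|_{C^{s+2}}$. By interpolation, $\|\Phi_j-e_j\|_{C^2}$ tends to $0$ with $\delta$, uniformly in $\theta$. The least singular value of $J_e(z)$ is bounded below on the torus, so b) holds for small $\delta$. ∎

**Lemma 4.2** *There is $\Lambda>0$, depending only on $s,K,d,q$, such that $E_\Lambda(\theta)$ contains a determining family for every $\theta\in\mathcal C$.*

**Proof:** We use Keldysh's theorem (Gohberg and Krein 1969, Theorem V.10.1). It states that if $T$ is self-adjoint, $T^{-1}$ belongs to a Schatten class of finite order and $ST^{-1}$ is compact, then the root vectors of $T+S$ span a dense subspace.

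Fix a model and take

$$T=\tfrac12\operatorname{div}(A\nabla\,\cdot)-1,\qquad S=1+(B-\tfrac12\operatorname{div}A)\cdot\nabla.$$

Since $A$ is Lipschitz, $T^{-1}$ maps $L^2$ boundedly into $H^2$, and the hypotheses hold. The span $E$ of all root functions of $\mathcal L=T+S$ is thus dense in $L^2$.

Now $P_tE=E$, and $P_t:L^2\to C^2$ is continuous. So the $C^2$ closure of $E$ contains $P_tf$ for every smooth $f$ and every $t>0$. By (P2) it contains $f$ itself. Smooth functions have arbitrary gradient and Hessian at a given point $z$, so some finite family $\Phi\subset E$ makes $J_\Phi(z)$ injective. Injectivity persists near $z$, and compactness of the torus gives a finite determining family.

This family lies in $E_{\Lambda_0}$ for some $\Lambda_0>0$. Apply Lemma 4.1 with $t=1$ and $r=e^{-\Lambda_0}$. Together with (P1), it shows that $E_{\Lambda_0}(\theta)$ contains a determining family for all $\theta$ near the chosen model. Finitely many such neighbourhoods cover $\mathcal C$, and we take the largest $\Lambda_0$. ∎

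**2)** Fix any $\Lambda$ with the property of Lemma 4.2. Let $\Sigma(\mathcal D)$ be the closure of the set of all eigenvalues $\lambda$ with $\operatorname{Re}\lambda\ge-\Lambda-1$ of all generators of models in $\mathcal D$. The simulator reveals $e^{\tau\lambda}$ rather than $\lambda$, which is the classical aliasing problem (Phillips 1973). We exclude it as follows.

**Hypothesis NA:** The map $\lambda\mapsto e^{\tau\lambda}$ is injective on $\Sigma(\mathcal D)$.

**Lemma 4.3** *The set $\Sigma(\mathcal C)$ is compact, and NA holds in each of the following situations.*

*a) $\mathcal D=\mathcal C$ and $\tau\le\tau_0$, where $\tau_0>0$ depends only on $s,K,d,q$.*

*b) A model $\theta^0\in\mathcal C$ is given, $\tau$ lies outside a locally finite set depending on $\theta^0$, and $\mathcal D$ is a small enough closed neighbourhood of $\theta^0$ in $\mathcal C$. The exceptional set is empty if the generator of $\theta^0$ has real spectrum.*

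**Proof:** Let $\mathcal Lu=\lambda u$ with $\|u\|_2=1$. Integration by parts gives

$$\operatorname{Re}\lambda\le-\tfrac1{2K}\|\nabla u\|_2^2+C\|\nabla u\|_2,\qquad|\operatorname{Im}\lambda|\le C\|\nabla u\|_2 .$$

Hence $\Sigma(\mathcal C)$ is bounded. If $\Omega\geq1$ bounds $|\operatorname{Im}\lambda|$ on it, then a) holds with $\tau_0=3/\Omega$.

For b), the set $\Sigma(\{\theta^0\})$ is finite. Exclude those $\tau$ for which two of its elements satisfy $\tau(\lambda-\lambda')\in2\pi i\mathbb Z\setminus\{0\}$. For any other $\tau$, the exponential map is injective on a closed neighbourhood of this finite set.

Suppose that $\theta_m\to\theta^0$ and that corresponding eigenvalues satisfy $\lambda_m\to\lambda$ and $\operatorname{Re}\lambda_m\ge-\Lambda-1$. Eigenfunctions of supremum norm $1$ are bounded in $C^{s+2}$, by (P2). A subsequence converges in $C^2$, so $\lambda\in\Sigma(\{\theta^0\})$. Therefore $\Sigma(\mathcal D)$ lies in the above neighbourhood once $\mathcal D$ is small enough. ∎

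**3)** Assume NA for the rest of this section, and write $P=P_\tau$. The map $\lambda\mapsto e^{\tau\lambda}$ is locally injective, and injective on the compact set $\Sigma(\mathcal D)$. It is thus injective on an open set $U\supset\Sigma(\mathcal D)$. Let $\ell$ be its holomorphic inverse on $e^{\tau U}$.

For $\theta^0\in\mathcal D$, apply Lemma 4.1 with $t=\tau$, $r=e^{-\tau\Lambda}$ and discs contained in $e^{\tau U}$. Let $\theta\in\mathcal D$ satisfy $\|P-P_\tau^0\|\le\delta$. The Riesz projection in (4.1) has a finite-dimensional range. On this range $P=e^{\tau\mathcal L}$ and the eigenvalues of $\mathcal L$ belong to $\Sigma(\mathcal D)$, so $\mathcal L=\ell(P)$. Computing $\mathcal L\Phi_j$ in two ways, we obtain

$$J_\Phi(z)\,\theta(z)=(\Psi_j(z))_j,\qquad\text{where}\quad\Psi_j=\frac1{2\pi i}\oint_\Gamma\ell(\zeta)(\zeta-P)^{-1}e_j\,d\zeta. \tag{4.2}$$

By compactness, choose finitely many reference models in $\mathcal D$, with operators $P^i$ at time $\tau$ and radii $\delta_i$ from Lemma 4.1, such that the operator $P$ of every $\theta\in\mathcal D$ is within $\delta_i/2$ of some $P^i$. This list, with its contours and bases, does not depend on the unknown model. The constants of Lemma 4.1 can be taken common to the whole list.

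### 4.2 Estimating the coefficients at one point

The resolvent in (4.1) and (4.2) depends on $P$ over the whole torus, and global estimation of $P$ is slow in high dimension. However, a crude estimate can be corrected to any finite order, and each correction needs only a bounded number of calls per sample.

**Proposition 4.4** *Assume NA and let $\varepsilon$ be small. There is a preliminary stage with at most $C/\varepsilon$ calls, and an event $\Omega_\varepsilon$ of probability at least $1-C\varepsilon$ determined by that stage, with the following property. For any $z$ and any $\rho\in[\varepsilon^2,1]$, at most*

$$C\rho^{-2-4/s}\log(1/\varepsilon)$$

*further calls produce an estimate $\theta^\rho(z)\in\Theta$ such that, conditionally on the preliminary stage and on $\Omega_\varepsilon$,*

$$\mathbb P\big(|\theta^\rho(z)-\theta(z)|>\rho\big)\le\varepsilon^3 .$$

**Proof:** a) *A crude estimate of $P$.* Put $\beta=1/(3D+3)$ and $M=\lceil\varepsilon^{-\beta}\rceil$. Divide the torus into $M^D$ equal cubes and make $M^{2D+3}$ calls from the center of each. This uses at most $C/\varepsilon$ calls. For $z$ in a given cube, let $\widetilde P(z,\cdot)$ be the histogram, on the same cubes, of the answers from its center, reduced modulo $\mathbb Z^D$.

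Let $\Omega_\varepsilon$ be the event that all $M^{2D}$ frequencies are within $M^{-D-1}$ of their expectations. By Hoeffding's inequality its complement has probability at most $2M^{2D}e^{-2M}\le C\varepsilon$. The transition density on the torus is Lipschitz in both variables, by (P2), (P3) and the semigroup property. Hence, on $\Omega_\varepsilon$,

$$\|\widetilde P-P\|\le C\varepsilon^\beta. \tag{4.3}$$

Choose the first $i$ with $\|\widetilde P-P^i\|\le3\delta_i/4$. If there is none, return a fixed element of $\Theta$ for every request. On $\Omega_\varepsilon$ such an $i$ exists, and both $P$ and $\widetilde P$ are within $\delta_i$ of $P^i$. From now on we work conditionally on the preliminary stage, on $\Omega_\varepsilon$, and use the contour and basis attached to $i$.

b) *Values of $\Phi_j$ and $\Psi_j$.* Let $S=(\zeta-\widetilde P)^{-1}$ and $l_0=6/\beta$. By (4.3) and Lemma 4.1, uniformly on $\Gamma$ and in operator norm,

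$$(\zeta-P)^{-1}=\sum_{0\le l<l_0}\big(S(P-\widetilde P)\big)^lS+O(\varepsilon^6). \tag{4.4}$$

Since $S=\zeta^{-1}(I+S\widetilde P)$ and $\widetilde P$ is a histogram kernel, $S$ is given by a known complex kernel. Its total variation at each point is at most $\|S\|\le C$.

We estimate $(S(P-\widetilde P))^lSe_j(z)$ by a weighted walk of von Neumann–Ulam type, starting at $z$ and reading the factors from left to right.

- For a factor $S$, move according to its normalized total variation measure, and multiply the weight by the density of $S$ with respect to that probability.
- For a factor $P-\widetilde P$, toss a fair coin. Either move by a simulator call and multiply the weight by $2$, or move according to $\widetilde P$ and multiply it by $-2$.

The final weight times the value of $e_j$ at the final point is unbiased. It is bounded by $C^{l+1}$ and uses at most $l$ calls.

Draw $\zeta$ uniformly on $\Gamma$, sum these estimates over $l<l_0$, and multiply by the appropriate factor from (4.1) or (4.2). As $l_0$ does not depend on $\varepsilon$, we obtain bounded random variables, each using a bounded number of calls, whose means are within $C\varepsilon^6$ of $\Phi_j(z)$ and $\Psi_j(z)$.

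c) *Derivatives.* Put $\rho'=c_1\rho$ and $h=(\rho')^{1/s}$, where $c_1$ is a small constant. We have $\rho'h^2\ge c\,\varepsilon^{2+4/s}$ and $2+4/s<6$, so the bias in b) is less than $\rho'h^2/2$ for small $\varepsilon$. By Hoeffding's inequality, averages of

$$C(\rho'h^2)^{-2}\log(1/\varepsilon)=C'\rho^{-2-4/s}\log(1/\varepsilon)$$

independent copies give any fixed number of values of the $\Phi_j$ and $\Psi_j$ to within $\rho'h^2$, except with probability $\varepsilon^3$.

Choose finite difference formulas for the derivatives of orders $1$ and $2$ which are exact on polynomials of degree at most $\lfloor s\rfloor+2$, and apply them at $z$ with mesh $h$. Since $\|\Phi_j\|_{C^{s+2}}\le C$, their truncation error is at most $Ch^s=C\rho'$. The errors in the function values also contribute at most $C\rho'$. We thus obtain $\widetilde J$ and $\widetilde\Psi$ within $C\rho'$ of $J_\Phi(z)$ and $\Psi(z)$.

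Let $\theta^\rho(z)$ minimize $|\widetilde Jv-\widetilde\Psi|$ over $v\in\Theta$. For small $c_1$, the least singular value of $\widetilde J$ is at least $c/2$. By (4.2),

$$\tfrac c2|\theta^\rho(z)-\theta(z)|\le2|\widetilde J\theta(z)-\widetilde\Psi|\le C\rho'.$$

A small enough $c_1$ makes the error at most $\rho$. ∎

### 4.3 From the coefficients to the filter

Using accuracy $\varepsilon$ at every point would cost $\varepsilon^{-2-4/s}$ calls per step. We save a factor $\varepsilon^{-2}$ by requesting high accuracy only rarely. Care is needed because the factor $t^{-1}$ in (2.3) is not integrable.

**Proposition 4.5** *Assume NA. Conditionally on the preliminary stage and on $\Omega_\varepsilon$, there are $\varepsilon$-steps whose expected number of calls is at most*

$$C\varepsilon^{-4/s}\big(\log(1/\varepsilon)\big)^{5+4/s}.$$

*This bound on the number of calls also holds outside $\Omega_\varepsilon$.*

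**Proof:** a) *Truncation.* Choose $\mu$ with $C_1\int_0^\infty e^{-\mu t}t^{-1/2}dt\le1/8$. Set

$$\rho_0=\frac1{24C_1\log(1/\varepsilon)},\qquad\varphi(t)=C_1\big(t^{-1/2}+\rho_0t^{-1}\big),\qquad I=\int_{\varepsilon^2}^\tau e^{-\mu t}\varphi(t)\,dt .$$

For small $\varepsilon$ we have $\rho_0\le1$ and $I\le1/4$. In (2.1), discard the part where $t_i<\varepsilon^2$ for some $i\ge1$. By (2.2) and the convolution property of $\bar g$, the discarded part is bounded in absolute value by

$$C_1e^{\mu\tau}\sum_{m\ge1}m\,(2C_1\varepsilon)\,8^{-(m-1)}\,\bar g_\tau(z'-z)\le C\varepsilon\,\bar g_\tau(z'-z). \tag{4.5}$$

b) *An ideal weight.* Draw $m\ge0$ with probability $2^{-m-1}$. Draw $t_1,\dots,t_m$ independently with density $e^{-\mu t}\varphi(t)/I$ on $[\varepsilon^2,\tau]$, and let $t_0=\tau-\sum_{i\ge1} t_i$. If $t_0\le0$, set $\xi=x$ and let all weights below be $0$.

Otherwise draw a random walk $u_0=(x,y_{k-1}),u_1,\dots,u_{m+1}$ with increment densities $\bar g_{t_0},\dots,\bar g_{t_m}$, conditioned so that the second component of $u_{m+1}$ is $y_k$. Let $\xi$ be the first component of $u_{m+1}$. The density of $(u_1,\dots,u_m,\xi)$ is

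$$\chi_k^{-1}\prod_{i=0}^m\bar g_{t_i}(u_i-u_{i+1}),$$

where $\chi_k$ is the value at $y_k-y_{k-1}$ of the centered Gaussian density on $\mathbb R^q$ with variance $2K\tau$ in each coordinate. For $v_1,\dots,v_{m+1}\in\Theta$, put

$$F(v_1,\dots,v_{m+1})=\chi_k2^{m+1}\,\frac{\bar p_{t_0}(u_0-u_1;v_1)}{\bar g_{t_0}(u_0-u_1)}\prod_{i=1}^m Ie^{\mu t_i}\,\frac{H_{t_i}(u_i-u_{i+1};v_i,v_{i+1})}{\varphi(t_i)\,\bar g_{t_i}(u_i-u_{i+1})}.$$

Let $F_*$ be its value at $v_i=\theta(u_i)$. By (2.1) and (4.5),

$$|\mathbb E(F_*f(\xi))-\widehat L_kf(x)|\le C\varepsilon\|f\|_\infty. \tag{4.6}$$

Suppose that $|v_i-\theta(u_i)|\le\rho\le\rho_0$ for all $i$. By (2.2) and (2.3), each ratio $H/(\varphi\bar g)$ has modulus at most $1$ and is within $\rho/\rho_0$ of its value at the true coefficients. Since $I\le1/4$ and $\sum_{i\geq1} t_i\le\tau$, it follows that

$$|F|\le C_22^{-m},\qquad|F-F_*|\le C(m+1)2^{-m}\rho/\rho_0\le C\rho/\rho_0. \tag{4.7}$$

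In particular $|F_*|\le C_2$.

c) *A random accuracy.* Let $L=\lceil\log_2(1/\varepsilon)\rceil$ and $\rho_l=2^{-l}\rho_0$ for $0\le l\le L$. For small $\varepsilon$ we have $\rho_L\ge\varepsilon^2$. Let $F_l$ be the value of $F$ at fresh estimates $v_i=\theta^{\rho_l}(u_i)$, clipped to $[-C_2,C_2]$, and let $F_{-1}=0$. By (4.7), Proposition 4.4 and $\mathbb E(m+1)=2$,

$$\mathbb E\big((F_l-F_*)^2\big)\le C4^{-l}+C\varepsilon^3\le C4^{-l},\qquad 0\le l\le L. \tag{4.8}$$

Independently draw one level $l\in\{0,\dots,L\}$ with probability $\pi_l$ proportional to $(l+1)^24^{-l}$. Compute only $F_l$ and $F_{l-1}$, and return $\xi$ together with

$$w=(F_l-F_{l-1})/\pi_l .$$

Telescoping gives $\mathbb E(wf(\xi))=\mathbb E(F_Lf(\xi))$, so (4.6) and (4.8) yield the first part of (2.5). For the second part,

$$\mathbb E(w^2)\le C\sum_l4^{-l}/\pi_l\le C\sum_l(l+1)^{-2}\le C.$$

Finally, whether or not $\Omega_\varepsilon$ occurs, the expected number of calls is at most

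$$C\log(1/\varepsilon)\sum_{l\le L}(l+1)^24^{-l}\rho_l^{-2-4/s}\le C\log(1/\varepsilon)\,\rho_0^{-2-4/s}L^2\,2^{4L/s},$$

which is the announced bound. ∎

**Theorem 4.6** *Under NA, for all $d,q$ and all large $N$,*

$$\mathcal R_N^{\rm F}(\mathcal D)\le CN^{-s/(2s+4)}(\log N)^{5/2}.$$

**Proof:** Run the preliminary stage once and apply Lemma 2.1 conditionally on it. Outside $\Omega_\varepsilon$ the error is at most $2$, so the mean error is at most $C\varepsilon$. The expected number of calls is at most $C\varepsilon^{-2-4/s}(\log(1/\varepsilon))^{5+4/s}$. For $\varepsilon=N^{-s/(2s+4)}(\log N)^{5/2}$ this is at most $CN(\log N)^{-6/s}$, which is less than $N$ for large $N$. ∎

## 5 Lower bounds and minimax rates

### 5.1 Two nearby models

Let $\theta^0$ now be the Brownian model $B=0$, $A=I$. Fix a smooth function $\psi:\mathbb R^q\to[0,1]$, supported in the unit ball, with $\psi(0)=1$. For small $\alpha$ put

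$$\phi(x)=\cos(2\pi x^1),\qquad\psi_\alpha(y)=\sum_{j\in\mathbb Z^q}\psi\Big(\frac{y-y_n-j}\alpha\Big),\qquad V(x,y)=\delta\,\phi(x)\psi_\alpha(y),$$

where $\delta=c_0\alpha^s$. Let $\theta^\alpha$ be the model with zero drift, $bb^*=I$ and $b'b'^*=(1+V)I$. For a small fixed $c_0$ it belongs to $\mathcal C$, and it tends to $\theta^0$ as $\alpha\to0$. We write $p^\alpha$ for its transition density, and $\widehat\eta_n^\alpha,\widehat\eta_n^0$ for the two filters. The function $V$ is supported in

$$T_\alpha=\{(x,y):\operatorname{dist}(y,y_n+\mathbb Z^q)\le\alpha\}.$$

Apply Itô's formula to $g_{\tau-t}(z'-Z_t)$ under $\theta^\alpha$, take expectations, and let $t\uparrow\tau$ using (P1). This gives

$$p^\alpha_\tau(z,z')-g_\tau(z'-z)=\int_0^\tau I_\sigma\,d\sigma,\qquad I_\sigma=\frac12\int p^\alpha_{\tau-\sigma}(z,u)V(u)\,\Delta_yg_\sigma(z'-u)\,du. \tag{5.1}$$

For small $\alpha$, (P1) and (P3) apply to $p^\alpha$ with $K_2=3/2$. Put $G=g_{3\tau/2}(z'-z)$. As a function of $u$, the product $g_{3(\tau-\sigma)/2}(u-z)\,g_{3\sigma/2}(z'-u)$ equals $G$ times a Gaussian density. That Gaussian has mean $z'+\sigma(z-z')/\tau$ and variance $3\sigma(\tau-\sigma)/(2\tau)$ in each coordinate. The mass $\Pi_\sigma=\Pi_\sigma(z,z')$ which it gives to $T_\alpha$ satisfies

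$$\Pi_\sigma\le C\Big(1\wedge\frac{\alpha^2}{\sigma\wedge(\tau-\sigma)}\Big)^{q/2}. \tag{5.2}$$

Since $|\Delta_yg_\sigma|\le C\sigma^{-1}g_{3\sigma/2}$, we have $|I_\sigma|\le C\delta G\,\Pi_\sigma/\sigma$. When $\sigma\le\alpha^2\leq\tau/2$, we instead integrate by parts once, using (P3) and $|\nabla_yV|\le C\delta/\alpha$. Together the two bounds give

$$|I_\sigma|\le C\delta\,G\,\omega(\sigma)\,\Pi_\sigma,\qquad\omega(\sigma)=\frac1\sigma\wedge\frac1{\alpha\sqrt\sigma}. \tag{5.3}$$

For every $r>0$, the substitution $\sigma=\alpha^2v$ shows that

$$\int_0^\infty\omega(\sigma)\Big(1\wedge\frac{\alpha^2}\sigma\Big)^rd\sigma=2+\frac1r. \tag{5.4}$$

By (5.2), the integral $\int_{\tau/2}^\tau\omega(\sigma)\sup_{z,z'}\Pi_\sigma\,d\sigma$ is $O(\alpha)$ if $q=1$, $O(\alpha^2\log(1/\alpha))$ if $q=2$, and $O(\alpha^2)$ if $q\ge3$. In all cases,

$$\int_{\tau/2}^\tau\omega(\sigma)\sup_{z,z'}\Pi_\sigma\,d\sigma\le C\alpha^{(q\wedge4)/2}. \tag{5.5}$$

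The first lemma bounds the information in one call.

**Lemma 5.1** *Uniformly in $z$,*

$$\int\frac{\big(p_\tau^\alpha(z,z')-g_\tau(z'-z)\big)^2}{g_\tau(z'-z)}\,dz'\le C\delta^2\alpha^{q\wedge4}. \tag{5.6}$$

*If the second component of $z$ stays at least a fixed positive distance from $y_n+\mathbb Z^q$, the right side can be replaced by $C\delta^2\alpha^q$.*

**Proof:** We have $G^2/g_\tau(z'-z)=Cg_{3\tau}(z'-z)$. Let $\|\cdot\|_z$ be the $L^2$ norm for the probability $g_{3\tau}(z'-z)dz'$. By (5.3) and Minkowski's inequality, the square root of the left side of (5.6) is at most

$$C\delta\int_0^\tau\omega(\sigma)\|\Pi_\sigma\|_z\,d\sigma. \tag{5.7}$$

The mean of $\Pi_\sigma$ under this probability is the mass of $T_\alpha$ for a Gaussian with mean $z$ and coordinate variance

$$v_\sigma=3(\tau-\sigma)^2/\tau+3\sigma(\tau-\sigma)/(2\tau).$$

If $\sigma\le\tau/2$, then $v_\sigma\ge3\tau/4$ and this mass is at most $C\alpha^q$. Using $\Pi_\sigma^2\le\Pi_\sigma\sup\Pi_\sigma$ and (5.2), we get

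$$\|\Pi_\sigma\|_z\le C\alpha^{q/2}(1\wedge\alpha^2/\sigma)^{q/4}.$$

By (5.4), the interval $(0,\tau/2]$ contributes at most $C\delta\alpha^{q/2}$ to (5.7). The remaining interval is covered by (5.5). This proves (5.6).

For the last assertion, the periodization of a Gaussian density is bounded at a fixed distance from its center, uniformly in the variance. Hence the mean of $\Pi_\sigma$ is at most $C\alpha^q$ for $\sigma>\tau/2$ as well. Since $\Pi_\sigma\le1$, we obtain $\|\Pi_\sigma\|_z\le C\alpha^{q/2}$ on that interval, where $\omega$ is bounded. ∎

The second lemma shows that the filter moves by the full height of the bump.

**Lemma 5.2** *For small $\alpha$, we have $|\widehat\eta^\alpha_n\phi-\widehat\eta_n^0\phi|\ge c\delta$.*

**Proof:** By (5.1)–(5.5),

$$|p_\tau^\alpha(z,z')-g_\tau(z'-z)|\le C\delta G. \tag{5.8}$$

The same argument applies to every horizon $t\in[\tau/2,\tau]$. So $p_t^\alpha(z,z')-g_t(z'-z)\to0$ uniformly in $z,z'$ and in such $t$.

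Fix $z$ and $z'=(x',y_k)$. Let $\iota_k=1$ if $y_k-y_n\in\mathbb Z^q$, and $\iota_k=0$ otherwise. By (5.5), the range $\sigma>\tau/2$ contributes $o(\delta)$ to (5.1). In the other range substitute $\sigma=\alpha^2v$ and $u=z'+\alpha(\zeta_1,\zeta_2)$:

$$\frac{\alpha^2I_{\alpha^2v}}\delta=\frac12\int p^\alpha_{\tau-\alpha^2v}(z,z'+\alpha\zeta)\,\phi(x'+\alpha\zeta_1)\,\psi_\alpha(y_k+\alpha\zeta_2)\,\Delta_yg_v(\zeta)\,d\zeta .$$

For fixed $v>0$ this converges to $\iota_k\,g_\tau(z'-z)\phi(x')h'(v)$, where $h(v)=\mathbb E\psi(\sqrt v\,\mathcal N)$ and $\mathcal N$ is standard Gaussian in $\mathbb R^q$. By (5.2) and (5.3) it is dominated by the integrable function $C(v^{-1}\wedge v^{-1/2})(1\wedge v^{-q/2})$. Since $h(0)=1$ and $h(\infty)=0$,

$$\frac{p^\alpha_\tau(z,z')-g_\tau(z'-z)}\delta\longrightarrow-\iota_k\,\phi(x')\,g_\tau(z'-z).$$

Insert this in (2.4), using (5.8) for domination, and expand the ratio. With $X$ a Brownian motion of initial law $\nu$, we obtain

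$$\frac{\widehat\eta^\alpha_n\phi-\widehat\eta^0_n\phi}\delta\longrightarrow-\sum_{k=1}^n\iota_k\operatorname{Cov}\big(\phi(X_{n\tau}),\phi(X_{k\tau})\big).$$

Each covariance equals $e^{-2\pi^2(n-k)\tau}\operatorname{Var}\phi(X_{k\tau})$, which is positive. Since $\iota_n=1$, the limit is not zero. ∎

### 5.2 The minimax rates

**Theorem 5.3** *Let $s>1$ be a non-integer. Let $\mathcal D$ be a closed subset of the periodic class $\mathcal C(s,K)$ which contains a relative neighbourhood of the Brownian model. The following hold as $N\to\infty$, with $\tau$ fixed.*

*a) If $q\le4$, then $\mathcal R^{\rm F}_N(\mathcal D)\asymp\mathcal R_N^{\rm O}(\mathcal D)\asymp N^{-s/(2s+q)}$.*

*b) If $q\ge5$ and NA holds, then*

$$cN^{-s/(2s+4)}\le\mathcal R_N^{\rm F}(\mathcal D)\le CN^{-s/(2s+4)}(\log N)^{5/2}.$$

*This covers $\mathcal D=\mathcal C$ for $\tau\le\tau_0$, and all small enough closed neighbourhoods of the Brownian model for any given $\tau$. The lower bound does not need NA.*

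*c) For every $q$, if $y_n-y_k\notin\mathbb Z^q$ for all $0\leq k<n$, then $\mathcal R_N^{\rm O}(\mathcal D)\asymp N^{-s/(2s+q)}$.*

**Proof:** The upper bounds are Theorems 3.1 and 4.6, and the examples in b) come from Lemma 4.3.

For the lower bounds take $f=\phi$ and any procedure allowed in (1.2). Let $\mathbb P_\alpha$ and $\mathbb P_0$ be the laws of its complete history under $\theta^\alpha$ and $\theta^0$. By the chain rule, their relative entropy is the $\mathbb P_\alpha$-expected sum of the relative entropies of the successive calls. Relative entropy is bounded by the $\chi^2$ divergence, so Lemma 5.1 gives

$$\mathrm{KL}(\mathbb P_\alpha\,|\,\mathbb P_0)\le CN\alpha^{2s+(q\wedge4)}.$$

Take $\alpha=cN^{-1/(2s+(q\wedge4))}$, with $c$ so small that this is at most $1/2$. For large $N$ we have $\theta^\alpha\in\mathcal D$. By Pinsker's inequality, $\mathbb P_\alpha\wedge\mathbb P_0$ has mass at least $1/2$. Integrating the triangle inequality against this measure shows that the two mean errors add up to at least $\frac12|\widehat\eta^\alpha_n\phi-\widehat\eta^0_n\phi|$. By Lemma 5.2 this is at least $c\alpha^s$, which proves the lower bounds in a) and b).

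In c), the last assertion of Lemma 5.1 applies to every call. The same argument then works with $q$ in place of $q\wedge4$. ∎

**Corollary 5.4** *Let $s\ge2$ be an integer, and define the periodic class $\mathcal C(s,K)$ with the ordinary $C^s$ norm. There is $\tau_0>0$ such that, for each fixed $\tau\le\tau_0$, the risk (1.2) over this class satisfies*

$$\mathcal R_N^{\rm F}=N^{-\frac s{2s+(q\wedge4)}+o(1)}.$$

**Proof:** The lower bound is unchanged, since the models $\theta^\alpha$ lie in the class and are bounded in $C^{3/2}$.

For the upper bound, there are $K',K''$ such that $\mathcal C(s,K)\subset\mathcal C(s',K')\subset\mathcal C(3/2,K'')$ for all $s'\in(s-1/2,s)$. Take $\Lambda$ and $\tau_0$ from the largest of these classes. Then NA holds for every $\mathcal C(s',K')$. Apply Theorems 3.1 and 4.6 to these classes and let $s'\uparrow s$. ∎

Thus, for periodic $C^2$ coefficients and a small fixed step, the Del Moral–Jacod exponent $2/(4+q)$ is the minimax exponent if and only if $q\le4$. In every higher dimension the minimax exponent is $1/4$.
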